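# How many labels is feedback worth under policy-adaptive submodularity?

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner uses the labels it has seen to decide which label to request next. Fujii and Kashima introduced policy-adaptive submodularity to carry such learners from pools to streams. We ask how many extra labels are needed, under this condition, by a learner that never looks at the answers. With $q$ possible labels, a fixed set of $(q/\varepsilon)^{O(1/\varepsilon)}k$ items achieves $1-\varepsilon$ times the utility of the best adaptive policy with budget $k$. This holds for every prior, however strongly correlated, and the set can be found in one pass over an adversarially ordered stream. An overhead of $q^{\Omega(\varepsilon^{-1/3})}$ is necessary for every $q\ge2$. The number of possible labels starts to matter at exactly one half of the optimum: every smaller fraction is reachable with overhead independent of $q$, and every larger one needs overhead $\Omega(q)$. Under adaptive submodularity alone, no constant overhead guarantees any constant fraction, even for binary labels.

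## 1 Introduction

Active learning saves annotation cost by alternating between choosing an instance and reading its label. The alternation has a cost of its own, since the learner must wait for each answer, and in a stream the instance it wants next may already be gone. Choosing all instances before reading any label avoids both difficulties, but it can take exponentially more labels to identify the true hypothesis [5].

Adaptive submodularity [9] is the standard condition under which greedy pool-based learners have guarantees. Fujii and Kashima [7] strengthened it to *policy-adaptive submodularity*, which requires diminishing returns of whole policies. They verified it for generalized binary search, EC², ALuMA and the Gibbs error criterion, all of which involve correlated labels. They then gave a stream algorithm that achieves $0.16$ times the pool-based optimum in random order, and left other orders open.

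This paper asks: under policy-adaptive submodularity, can a constant factor more labels replace the feedback? We show that it can, up to an arbitrarily small loss, whenever the number of possible labels is bounded. The reason is that the condition restricts the prior as well as the utility. An item cannot reveal much about other items unless its own expected gain is large compared with the utility that remains.

Our contributions are as follows.

- We prove that $(q/\varepsilon)^{O(1/\varepsilon)}k$ labels chosen without feedback achieve $1-\varepsilon$ times the adaptive optimum (Theorem 4.1). We also prove that $q^{\Omega(\varepsilon^{-1/3})}k$ can be necessary (Theorem 6.1).
- We identify $1/2$ as the exact threshold for guarantees that do not depend on $q$ (Theorem 4.2 and Proposition 6.2).
- We obtain these guarantees in one pass over a stream in any order. With no extra labels at all, the same algorithm achieves $1/(4+\varepsilon)$ times the adaptive optimum.

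## 2 Problem Settings

### 2.1 Adaptive Stochastic Maximization

We use the model of [7]. Let $V$ be a finite set of items and $\mathcal Y$ a set of $q\ge2$ labels. A realization $\Phi:V\to\mathcal Y$ is drawn from a known prior $p$, and $\Phi_S$ is its restriction to $S$. A partial realization $\psi$ is a set of item–label pairs, with domain $\operatorname{dom}\psi$ and probability $p(\psi)$. We condition only on partial realizations of positive probability. The distribution of $\Phi(s)$ given $\psi$ is $p_s(\cdot|\psi)$.

The utility is a function $f:2^{V\times\mathcal Y}\to\mathbb R_{\ge0}$. A policy $\pi$ is a decision tree that selects no item twice, and it *avoids* $S$ if it never selects an item of $S$. If $\pi$ avoids $\operatorname{dom}\psi$ and makes observations $\psi(\pi,\Phi)$, its gain is
$$\Delta(\pi|\psi)=\mathbb E\big[f(\psi\cup\psi(\pi,\Phi))-f(\psi)\,\big|\,\psi\big].$$
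We write $\Delta(\pi)=\Delta(\pi|\emptyset)$ and regard items and sets as policies.

The pair $(f,p)$ is *adaptive monotone* if always $\Delta(s|\psi)\ge0$. It is *policy-adaptive submodular* if
$$\Delta(\pi|\psi)\ge\Delta(\pi|\psi')\quad\text{whenever }\psi\subseteq\psi'\text{ and }\pi\text{ avoids }\operatorname{dom}\psi'.\tag{PAS}$$
Adaptive submodularity is the same requirement for single items only. We call $(f,p)$ *admissible* if it is adaptive monotone and satisfies (PAS).

### 2.2 The Label Overhead

Let $\mathrm{OPT}_k$ be the largest gain of a policy that selects at most $k$ items. A learner without feedback selects a fixed set $S$ and gains $g(S)=\Delta(S)$. For $s\notin S$,
$$g(s|S):=g(S\cup\{s\})-g(S)=\mathbb E\,\Delta(s|\Phi_S),$$
so $g$ is monotone and submodular when $(f,p)$ is admissible. Since $f(\emptyset)\ge0$, approximation ratios for gains also hold for total utilities.

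**Definition 2.1** (Label overhead). *$C(q,\varepsilon)$ is the infimum of the numbers $C$ with the following property. For every admissible instance with $q$ labels and every $k$, some set $S$ with $|S|\le Ck$ has $g(S)\ge(1-\varepsilon)\mathrm{OPT}_k$.*

The overhead may not depend on $k$, $|V|$ or the prior, so it is not evident that it is finite.

In the stream setting, items arrive one at a time, and the learner may store a limited number of them and query stored items. We allow any arrival order. We assume that the learner can evaluate $g$ on sets of items it holds, which requires no labels.

## 3 Policy-Adaptive Submodularity and Correlation

Our starting point is the following consequence of (PAS), proved in Appendix A. Here $d_{\rm TV}$ is total variation distance.

**Lemma 3.1** (Price of correlation). *Let $(f,p)$ be admissible, and let $\operatorname{dom}\psi$, $S$ and $\{s\}$ be pairwise disjoint. For a value $\theta$ of $\Phi_S$, let $w(\theta)$ be the maximum of $\Delta(\sigma|\psi\cup\theta)$ over policies $\sigma$ avoiding all three sets. Then*
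$$\mathbb E\Big[\,w(\Phi_S)\;d_{\rm TV}\big(p_s(\cdot|\psi\cup\Phi_S),\,p_s(\cdot|\psi)\big)\,\Big|\,\psi\Big]\le\Delta(s|\psi).$$

Thus an item of small gain is nearly independent of any set of other items, however large, provided much utility remains after that set is observed. Strong correlation is possible only when single items can consume a large part of the remaining utility, as they do in generalized binary search.

## 4 Algorithm

Since $g$ is an ordinary submodular function, we can apply the threshold method of Badanidiyuru et al. [3] to it. The method is theirs. What we add is the comparison of its output with adaptive policies.

---
**Algorithm 1** `BlindStream`

**Input:** A capacity $b$, an accuracy $\varepsilon\in(0,1)$, and a stream in any order.

1. **For** each arriving item $s$:
   - Let $\mu$ be the largest value of $g$ on a single item so far, including $s$.
   - Keep a set $S_\tau$ for each integer power $\tau$ of $1+\varepsilon$ with $\frac{\mu}{(1+\varepsilon)b}\le\tau\le\mu$. New sets start empty, and sets outside this range are discarded.
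   - Add $s$ to every $S_\tau$ with $|S_\tau|<b$ and $g(s|S_\tau)\ge\tau$.
2. Query the labels of the stored set with the largest value of $g$, if there is one.
---

The algorithm queries at most $b$ labels and stores $O(b\log(2b)/\varepsilon)$ items.

### 4.1 Guarantee for a Bounded Label Set

**Theorem 4.1.** *For all $q\ge2$ and $\varepsilon\in(0,1)$,*
$$C(q,\varepsilon)\le(q/\varepsilon)^{O(1/\varepsilon)}.$$
*Moreover, with capacity $b=(q/\varepsilon)^{O(1/\varepsilon)}k$, `BlindStream` gains at least $(1-\varepsilon)\mathrm{OPT}_k$ on every admissible instance and in every order.*

### 4.2 Guarantee for an Arbitrary Label Set

**Theorem 4.2.** *For all $q\ge2$ and $\varepsilon\in(0,1/2)$, we have $C(q,\frac12+\varepsilon)\le\lceil1/\varepsilon\rceil^2$. On every admissible instance and in every order, `BlindStream` gains at least $(\frac12-\varepsilon)\mathrm{OPT}_k$ with $b=O(k/\varepsilon^3)$, and at least $\mathrm{OPT}_k/(4+\varepsilon)$ with $b=k$.*

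The last statement answers, for the stream setting, the question of [7] about orders that are not random. It needs no estimate of the optimum. Its ratio exceeds the $0.16$ of [7], although it uses more memory.

## 5 Overview of Theoretical Analysis

This section outlines the upper bounds. Complete proofs are in Appendix B.

Take a large greedy set $S$, so that every $g(s|S)$ is small. A policy may still gain much on top of $S$, because $g(s|S)$ is only an average over $\Phi_S$. The policy can learn about $\Phi_S$ from correlated items and then go to the few items that are valuable for the actual value $\theta$ of $\Phi_S$.

The first step limits this learning for policies that avoid $S$. We construct one random walk on the policy tree that does not depend on $\theta$. Outside a set of nodes of small expected value, the policy's visiting probabilities given $\theta$ are at most $\Lambda$ times those of the walk. Lemma 3.1 bounds the total variation accumulated along a run, but this does not suffice, since one unlikely label could carry a great deal of information. A second use of (PAS), with the roles of the policy and $S$ exchanged, bounds each jump of the likelihood ratio by $O(q/\varepsilon)$. A supermartingale combines the two bounds and gives $\Lambda=(q/\varepsilon)^{8/\varepsilon}$. For an arbitrary label set, a different argument gives $\Lambda=1$ at the price of losing $g(S)$ a second time. This is the source of the factor $1/2$.

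The second step removes the assumption that the policy avoids $S$. We build several disjoint greedy sets. The optimal policy earns little on one of them, and that set can be removed from its tree by the grafting operation of [7].

## 6 Hard Instances

The following three results are proved in Appendix C.

**Theorem 6.1.** *There are constants $c,\varepsilon_0>0$ such that $C(q,\varepsilon)\ge q^{c\varepsilon^{-1/3}}$ for all $q\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

Together with Theorem 4.1, this gives $C(q,\varepsilon)=q^{\varepsilon^{-\Theta(1)}}$ for small $\varepsilon$. In particular, no overhead polynomial in $1/\varepsilon$ is possible, even for binary labels.

**Proposition 6.2.** *For $\varepsilon\in(0,1/2)$, we have $C(q,\frac12-\varepsilon)\ge\varepsilon q$.*

Hence $\sup_qC(q,\varepsilon)$ is finite for $\varepsilon>1/2$ and infinite for $\varepsilon<1/2$. Finally, (PAS) cannot be weakened to adaptive submodularity.

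**Proposition 6.3.** *For every $k$ there is an adaptive monotone, adaptive submodular instance with binary labels in which $\mathrm{OPT}_k=k$, while $g(S)\le(C+1)\sqrt k$ whenever $|S|\le Ck$.*

## 7 Related Work

**Adaptivity gaps.** For independent states and monotone submodular utilities, the adaptivity gap at equal budgets is $e/(e-1)$ under a matroid constraint [1] and $2$ under prefix-closed constraints [4]. The idea of comparing a policy with a random walk on its own tree comes from this line of work [10, 4]. For dependent states, Tang [12] and Fujii and Sakaue [8] give bounds involving further parameters of the instance. Esfandiari et al. [6] study how many rounds of feedback adaptive submodular maximization needs. For undirected influence maximization, de Azevedo and Hennebelle [2] bound a policy by the value and the marginal gains of a fixed set, with a coefficient of order $\sqrt k$. Our inequality (5) has the same form, with coefficients independent of $k$.

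**Streams and diminishing returns for policies.** Besides (PAS), we take from [7] the grafting operation and the fact that generalized binary search satisfies (PAS). Tang and Yuan introduced the weaker notions of policywise [13] and semi-policywise [14] submodularity. Under the latter they obtain $(1-1/e)/4$ in adversarial order. Their algorithm decides irrevocably, but it uses feedback and an estimate of the optimum computed from the whole pool. Running the greedy algorithm repeatedly to obtain disjoint sets is a device from non-monotone maximization [11].

## 8 Concluding Remarks

Under policy-adaptive submodularity with a bounded label set, feedback is worth only a constant factor in the number of labels, at any fixed relative accuracy. This is consistent with the exponential savings of active learning, which concern accuracies that tend to zero with the budget.

Two questions remain. We have placed $\log_qC(q,\varepsilon)$ between the orders $\varepsilon^{-1/3}$ and $\varepsilon^{-1}\log(1/\varepsilon)$, and we do not know the true exponent. We also do not know the best ratio at equal budgets, which our results place between $1/4$ and $1/2$.

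## A Proofs of the Structural Properties

In Appendices A and B, the instance is admissible. Conditioning on a partial realization gives an admissible instance on the remaining items, directly from the definitions.

We identify a node $v$ of a policy $\pi$ with the observations made before reaching it. We write $s_v$ for the item selected at $v$, $vy$ for its child under label $y$, and $\pi_v$ for the subtree rooted at $v$. A missing child means that the policy stops. Nodes with $p(v)=0$ are deleted, and gains conditioned on a null event are taken to be $0$. Put $\delta_v=\Delta(s_v|v)$. Summing over the steps of a run gives
$$\Delta(\pi|\psi)=\sum_vp(v|\psi)\,\Delta(s_v|\psi\cup v).\tag{1}$$

If $\pi$ avoids $S$, then selecting $S$ before $\pi$ or after it produces the same observations. Selecting it afterwards cannot lower the expected utility, so
$$\Delta(\pi)\le g(S)+\mathbb E\,\Delta(\pi|\Phi_S).\tag{2}$$

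*Proof of Lemma 3.1.* By conditioning, assume $\psi=\emptyset$. Let $\sigma_\theta$ attain $w(\theta)$. Let $\pi$ select $S$, observe $\theta$, and run $\sigma_\theta$.

Fix a label $y$ of positive probability for $s$, and abbreviate the observation $(s,y)$ to $y$. Let $T_y=\{\theta:p(\theta|y)<p(\theta)\}$. Let $\pi^y$ be the same as $\pi$, except that it stops after $S$ when $\theta\in T_y$. Then
$$\Delta(\pi)=\Delta(\pi^y)+\sum_{\theta\in T_y}p(\theta)w(\theta),\qquad
\Delta(\pi|y)\le\Delta(\pi^y|y)+\sum_{\theta\in T_y}p(\theta|y)w(\theta),$$
where the inequality applies (PAS) to each $\sigma_\theta$. Also $\Delta(\pi^y|y)\le\Delta(\pi^y)$ by (PAS). Therefore
$$\Delta(\pi)-\Delta(\pi|y)\ge\sum_\theta\big(p(\theta)-p(\theta|y)\big)^+w(\theta).$$
Average over $y$. The left side becomes at most $\Delta(s)$, by (2) for the set $\{s\}$. The right side becomes
$$\sum_\theta p(\theta)w(\theta)\sum_y\big(p_s(y)-p_s(y|\theta)\big)^+,$$
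which is the expectation in the lemma. ∎

The next lemma is the grafting argument of [7, Lemma C.6], stated for a fixed set.

**Lemma A.1.** *For every policy $\pi$ and set $T$, some policy of no greater height selects only items of $T$ and gains at least $\sum_{v:s_v\in T}p(v)\delta_v$. In particular, this sum is at most $g(T)$.*

*Proof.* We use induction on the height, over all admissible instances. The empty policy is trivial. Let $s$ be the root item, and let $G_y$ be the corresponding sum for the subtree under label $y$, in the instance conditioned on $(s,y)$. By induction there is a policy $\sigma_y$ within $T\setminus\{s\}$, no higher than that subtree, with $\Delta(\sigma_y|y)\ge G_y$.

If $s\in T$, select $s$ and then run $\sigma_y$ for the observed $y$. If $s\notin T$, run $\sigma_y$ for a label $y$ maximizing $G_y$. By (PAS) this gains at least $\max_yG_y\ge\sum_yp_s(y)G_y$.

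Finally, a policy within $T$ gains at most $g(T)$, since we may complete it to select all of $T$. ∎

**Lemma A.2.** *Let $\pi$ avoid $\operatorname{dom}\theta$. Put $L_v=p(v|\theta)/p(v)$, and let $m_v$ be the minimum of $L$ on the path from the root to $v$, inclusive. Then*
$$\Delta(\pi|\theta)\le\sum_vp(v)\,m_v\,\delta_v.$$

*Proof.* Call $u$ a *record* if it is the root or if $L_u$ is smaller than $L$ at all its proper ancestors. Assign each node to the last record on its path. The nodes assigned to $u$ form a policy $\sigma_u$ rooted at $u$, and $m_v=L_u$ on all of them.

If $L_u>0$, then (PAS) gives $\Delta(\sigma_u|u\cup\theta)\le\Delta(\sigma_u|u)$. Multiplying by $p(u|\theta)=p(u)L_u$ and using (1),
$$\sum_{v\in\sigma_u}p(v|\theta)\Delta(s_v|v\cup\theta)\le\sum_{v\in\sigma_u}p(v)m_v\delta_v.$$
If $L_u=0$, both sides vanish. Summing over the records proves the lemma. ∎

## B Proofs of the Upper Bounds

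Put $A=\mathrm{OPT}_k$, and assume $A>0$, since otherwise there is nothing to prove. By (PAS), every policy $\sigma$ of height at most $k$ that avoids $\operatorname{dom}\psi$ satisfies
$$\Delta(\sigma|\psi)\le A.\tag{3}$$
For a given set $S$, write $\Theta=\Phi_S$ and $\delta_v^\theta=\Delta(s_v|v\cup\theta)$.

**Definition B.1.** *The instance is $(\alpha,\beta,\Lambda)$-dominated if the following holds. For every $S$ and every policy $\pi$ of height at most $k$ avoiding $S$, there are numbers $\nu(v)\ge0$ with $\sum_v\nu(v)\le k$ and*
$$\Delta(\pi)\le\alpha\,g(S)+\beta A+\mathbb E\sum_v\min\{p(v|\Theta),\Lambda\nu(v)\}\,\delta_v^\Theta.\tag{4}$$

The numbers $\nu(v)$ may not depend on $\Theta$.

**Lemma B.2.** *For every $\varepsilon\in(0,1)$, the instance is $\big(1,3\varepsilon,(q/\varepsilon)^{8/\varepsilon}\big)$-dominated.*

*Proof.* Fix $S$ and $\pi$. Consider the random walk on the tree that, at node $u$, follows label $y$ with probability
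$$\frac{\omega_u(y)}{1+\delta_u/A},\qquad\text{where}\quad\omega_u(y)=p_{s_u}(y|u)+\frac{\delta_u}{qA}.$$
Let $\nu(v)$ be the probability that it visits $v$. Then $\nu(v)>0$ and $\sum_v\nu(v)\le k$.

Put $Q=q/\varepsilon$ and $\gamma=1/\log_2Q\in(0,1]$. For a value $\theta$ of $\Theta$ and a node $v$ with $p(v|\theta)>0$, define
$$\eta_v=d_{\rm TV}\big(p_{s_v}(\cdot|v\cup\theta),\,p_{s_v}(\cdot|v)\big),\qquad
D_v=\sum_{u\prec v}\Big(\eta_u+\frac{\delta_u}{A}\Big),\qquad
Z_v=\Big(\frac{p(v|\theta)}{\nu(v)}\Big)^{\gamma}e^{-2D_v},$$
where $u\prec v$ ranges over proper ancestors. Call $v$ *poor* if $\Delta(\pi_v|v\cup\theta)<\varepsilon A$.

Give node $v$ the weight $p(v|\theta)\delta_v^\theta$. By (1), the weights sum to $\Delta(\pi|\theta)$. We discard three classes of nodes, each of expected weight at most $\varepsilon A$.

*Class 1: poor nodes and their descendants.* A run visits at most one topmost poor node, and its expected gain from that node on is less than $\varepsilon A$. So this class has weight at most $\varepsilon A$ for every $\theta$.

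*Class 2: nodes with $D_v>2/\varepsilon$.* Let
$$F_u=\sum_yp_{s_u}(y|u\cup\theta)\,\Delta(\pi_{uy}|uy\cup\theta)$$
be the expected gain strictly below $u$. By (3), $F_u\le A$. By (PAS), $F_u\le\max_y\Delta(\pi_{uy}|u\cup\theta)$, and each $\pi_{uy}$ avoids $\operatorname{dom}u\cup S\cup\{s_u\}$. Lemma 3.1 with $\psi=u$ therefore gives $\mathbb E[\eta_uF_u\mid u]\le\delta_u$. Exchanging the order of summation,
$$\mathbb E\sum_vp(v|\Theta)\,\delta_v^\Theta D_v=\sum_up(u)\,\mathbb E\Big[\Big(\eta_u+\frac{\delta_u}{A}\Big)F_u\,\Big|\,u\Big]\le2\sum_up(u)\delta_u\le2A.$$
By Markov's inequality, this class has expected weight at most $\varepsilon A$.

*Class 3: nodes outside Class 1 with $Z_v>1/\varepsilon$.* Fix $\theta$ and $u$. Write $P_y=p_{s_u}(y|u)$ and $P'_y=p_{s_u}(y|u\cup\theta)$. Let $Y_u$ be the set of labels $y$ for which $P'_y>0$ and the child $uy$ exists and is not poor.

For $y\in Y_u$, consider the policy that selects $s_u$ and continues with $\pi_{uy}$ only on label $y$. Given $u\cup\theta$, it gains at least $P'_y\varepsilon A$. Given $u$, it gains at most $\delta_u+P_yA$, by (3). So (PAS) yields
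$$P'_y\le\frac{\delta_u/A+P_y}{\varepsilon}\le Q\,\omega_u(y).$$
Thus $r_y:=P'_y/\omega_u(y)\le Q$.

For $1\le r\le Q$ we have $r^\gamma-1\le2(1-1/r)$. Indeed, the left side is at most $r-1$ when $r\le2$, and at most $Q^\gamma-1=1$ when $r\ge2$. Since $P'_y(1-1/r_y)=P'_y-\omega_u(y)\le P'_y-P_y$, it follows that
$$\sum_{y\in Y_u}P'_y\,r_y^\gamma\le1+2\sum_y(P'_y-P_y)^+=1+2\eta_u.$$
From $u$ to $uy$, the ratio $p(\cdot|\theta)/\nu(\cdot)$ is multiplied by $r_y(1+\delta_u/A)$. Hence
$$\sum_{y\in Y_u}P'_yZ_{uy}\le Z_u\,(1+2\eta_u)(1+\delta_u/A)\,e^{-2(\eta_u+\delta_u/A)}\le Z_u.$$

Follow a run of $\pi$ given $\theta$, and set $Z$ to zero once the run ends or meets a poor node. We have shown that this process is a nonnegative supermartingale starting at a value at most $1$. By the maximal inequality, the run enters Class 3 with probability at most $\varepsilon$. Its expected gain from the node of first entry on is at most $A$, by (3). So this class has weight at most $\varepsilon A$.

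Every remaining node satisfies
$$\frac{p(v|\theta)}{\nu(v)}\le\big(e^{4/\varepsilon}/\varepsilon\big)^{1/\gamma}\le e^{(5/\varepsilon)\log_2Q}\le Q^{8/\varepsilon}.$$
With $\Lambda=Q^{8/\varepsilon}$, the last term of (4) is therefore at least $\mathbb E\,\Delta(\pi|\Theta)-3\varepsilon A$. Now (2) gives (4). ∎

**Lemma B.3.** *The instance is $(2,0,1)$-dominated.*

*Proof.* Take $\nu(v)=p(v)$, and let $L_v,m_v$ be as in Lemma A.2 with $\theta=\Theta$. We have $(L_v-1)^+\le L_v-m_v$, $\delta_v^\Theta\le\delta_v$ and $\mathbb EL_v=1$. Hence, by Lemma A.2 and (2),
$$\mathbb E\sum_v\big(p(v|\Theta)-p(v)\big)^+\delta_v^\Theta\le\mathbb E\sum_vp(v)(L_v-m_v)\delta_v\le\Delta(\pi)-\mathbb E\,\Delta(\pi|\Theta)\le g(S).$$
So the last term of (4) is at least $\mathbb E\,\Delta(\pi|\Theta)-g(S)$, which is at least $\Delta(\pi)-2g(S)$ by (2). ∎

**Lemma B.4.** *Suppose the instance is $(\alpha,\beta,\Lambda)$-dominated with $\alpha\ge1$. For every integer $r\ge1$, some set $T$ with $|T|\le r\lceil r\Lambda k\rceil$ satisfies*
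$$g(T)\ge\frac{1-\beta-1/r}{\alpha+1/r}\,A.$$

*Proof.* Let $\pi$ have height at most $k$ and avoid $S$, and let $H$ be disjoint from $S$. We split the sum in (4).

By Lemma A.1 in the instance conditioned on $\Theta$, the nodes with $s_v\in H$ contribute at most $\mathbb E\,\Delta(H|\Theta)=g(S\cup H)-g(S)$. Any other node contributes at most $\Lambda\nu(v)\,\mathbb E\,\Delta(s_v|\Theta)=\Lambda\nu(v)\,g(s_v|S)$. Consequently
$$\Delta(\pi)\le\alpha\,g(S\cup H)+\beta A+\Lambda k\max_{s\notin S\cup H}g(s|S),\tag{5}$$
where an empty maximum is $0$.

Put $K=\lceil r\Lambda k\rceil$. For $j=1,\dots,r$, let $H_j=S_1\cup\dots\cup S_{j-1}$. Build $S_j$ by the greedy algorithm for $g$ on $V\setminus H_j$, starting from the empty set and stopping after $K$ steps or when no item is left. If $s\notin S_j\cup H_j$, then each of the $K$ steps gained at least $g(s|S_j)$, so $g(s|S_j)\le g(S_j)/K$. Let $T=\bigcup_jS_j$.

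The sets $S_j$ are disjoint. So for some $j$, the nodes of an optimal policy that select items of $S_j$ contribute at most $A/r$ to (1). By Lemma A.1, some policy of height at most $k$ avoids $S_j$ and gains at least $(1-1/r)A$. Applying (5) to it with $S=S_j$ and $H=H_j$ gives
$$(1-1/r)A\le\alpha\,g(T)+\beta A+g(T)/r.\qquad∎$$

**Lemma B.5.** *Let $G$ be the gain of `BlindStream`. Some set $S$ satisfies $g(S)\le G$ and $g(s|S)\le(1+\varepsilon)G/b$ for all $s\notin S$. Consequently, $G\ge g(T)/(1+2\varepsilon)$ for every $T$ with $|T|\le\varepsilon b$.*

*Proof.* Let $\mu$ have its final value. If $\mu=0$, take $S=\emptyset$. Otherwise, the largest threshold exceeds $\mu/(1+\varepsilon)$, and its set accepted the item that created it. So $G>\mu/(1+\varepsilon)$.

Let $\tau$ be the power of $1+\varepsilon$ in $(G/b,(1+\varepsilon)G/b]$. If $\tau>\mu$, take $S=\emptyset$. Otherwise $S_\tau$ is present at the end, and we take $S=S_\tau$. It is not full, since a full set would have value at least $b\tau>G$. Items that arrived before its creation have value less than $\tau$. Items it rejected had marginal gain less than $\tau$. The first claim follows by submodularity.

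The second claim follows from $g(T)\le g(S)+\sum_{s\in T\setminus S}g(s|S)$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.2 with $\varepsilon/5$, and then Lemma B.4 with $r=\lceil5/\varepsilon\rceil$. We obtain a set $T$ with
$$g(T)\ge\frac{1-4\varepsilon/5}{1+\varepsilon/5}\,A\ge(1-\varepsilon)A,\qquad|T|\le2r^2(5q/\varepsilon)^{40/\varepsilon}k.$$
This bounds $C(q,\varepsilon)$. By Lemma B.5, any capacity $b\ge|T|/\varepsilon$ gives $G\ge(1-3\varepsilon)A$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

*Proof of Theorem 4.2.* Lemmas B.3 and B.4 with $r=\lceil1/\varepsilon\rceil$ give a set $T$ with $|T|\le r^2k$ and
$$g(T)\ge\frac{1-1/r}{2+1/r}\,A\ge\Big(\frac12-\varepsilon\Big)A.$$
Lemma B.5, after rescaling $\varepsilon$, gives the claim for $b=O(k/\varepsilon^3)$.

For $b=k$, take $S$ from Lemma B.5. By Lemma A.1, the nodes of an optimal policy that select items of $S$ contribute at most $g(S)$. By the same lemma for $V\setminus S$, some policy of height at most $k$ avoids $S$ and gains at least $A-g(S)$. Inequality (5) with $H=\emptyset$ now gives
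$$A\le3g(S)+k\max_{s\notin S}g(s|S)\le(4+\varepsilon)G.\qquad∎$$

## C Proofs of the Lower Bounds

We use [7, Proposition A.1]: for every prior on a finite hypothesis class, one minus the prior mass of the hypotheses consistent with $\psi$ is a utility satisfying (PAS).

*Proof of Theorem 6.1.* Let $t=\lfloor\varepsilon^{-1/3}/100\rfloor$, which we may assume exceeds a large absolute constant. Put
$$\ell=\lceil3600\,t^2\ln q\rceil,\qquad n=\ell q^t,\qquad M=3\cdot10^4\,t^2,\qquad\zeta_i=\tfrac1{10}\,2^{-(t-i)/2}\quad(0\le i\le t).$$

**The prior.** Let $V=\{1,\dots,n\}$ and $\mathcal Y=\mathbb Z_q$, and let $X$ be an $n\times n$ matrix over $\mathbb Z_q$. There are $2n$ equally likely hypotheses $(a,z)\in V\times\{0,1\}$. Hypothesis $(a,z)$ gives item $s$ the label $X_{as}+z\cdot\mathbf 1[s=a]$. Thus the twins $(a,0)$ and $(a,1)$ differ only on item $a$.

Let $h(\psi)$ be the number of hypotheses consistent with $\psi$. We claim that $X$ can be chosen so that, for every assignment $\psi$ of labels to distinct items,
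$$\Big|\frac{h(\psi)}{2nq^{-i}}-1\Big|\le\zeta_i\ \text{ if }|\psi|=i\le t,\qquad\quad h(\psi)\le M\ \text{ if }|\psi|\ge t+1.\tag{6}$$

Choose $X$ uniformly at random. For $|\psi|=i$, the number $N(\psi)$ of rows consistent with $\psi$ is binomial with mean $\lambda_i=\ell q^{t-i}$. Also $|h(\psi)-2N(\psi)|\le i$, because only rows $a\in\operatorname{dom}\psi$ contribute to the difference, each by at most one.

For $i\le t$, the Chernoff bound gives
$$\Pr\big[|N(\psi)-\lambda_i|>\zeta_i\lambda_i/2\big]\le2e^{-\zeta_i^2\lambda_i/12}\le2e^{-\ell/1200}\le2q^{-3t^2}.$$
Outside this event the first part of (6) holds, because $i\le\ell/10\le\zeta_i\lambda_i$.

For $i=t+1$, put $m=10^4t^2$. Since $\ln q\le\sqrt q$,
$$\Pr[N(\psi)\ge m]\le\Big(\frac{e\ell}{qm}\Big)^m\le q^{-m/2}.$$
Outside this event $h(\psi)\le2m+t+1\le M$, and this bound passes to all extensions of $\psi$.

For large $t$, uniformly in $q$, there are at most $(nq+1)^{t+1}\le q^{2t^2}$ assignments of size at most $t+1$. A union bound proves the claim. Fix such a matrix $X$.

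**The utility.** For $1\le i\le t$, put
$$\kappa_i=\Big(\frac{1-\zeta_i}{1+\zeta_i}\Big)^2,\qquad d_i=\frac{2M}{\kappa_i\kappa_{i+1}\cdots\kappa_t},$$
and put $d_{t+1}=M$. Since $\sum_i\zeta_i<0.35$ and $-\ln\kappa_i\le4.1\zeta_i$, we have $d_i\le10M$. Define
$$f(\psi)=\sum_{i=1}^{\min\{|\psi|,\,t+1\}}d_i\;+\;\mathbf 1\big[|\psi|\ge t+1\big]\,\big(M-h(\psi)\big).$$
By (6), $f$ is nonnegative and never decreases when an observation is added.

**Verification of (PAS).** By chaining, it suffices to treat $\psi\subset\psi'$ with $|\psi|=i$ and $|\psi'|=i+1$. Let $\pi$ be a nonempty policy avoiding $\operatorname{dom}\psi'$.

If $i\ge t+1$, both gains are $2n$ times those of generalized binary search, and the cited proposition applies.

If $i=t$, then $\Delta(\pi|\psi')\le h(\psi')\le M=d_{t+1}\le\Delta(\pi|\psi)$.

Suppose $i<t$. Let $P_j$ and $P'_j$ be the probabilities that $\pi$ selects at least $j$ items, given $\psi$ and $\psi'$ respectively. For $1\le j\le t-i$ and a node $v$ with $|v|=j-1$, (6) gives
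$$p(v|\psi)=\frac{h(\psi\cup v)}{h(\psi)}\ge\kappa_{i+j}\,\frac{h(\psi'\cup v)}{h(\psi')}=\kappa_{i+j}\,p(v|\psi'),$$
because all four assignments have size at most $i+j$ and $\zeta$ is increasing. Hence $P_j\ge\kappa_{i+j}P'_j$. Using $\kappa_ld_l=d_{l+1}$ for $l<t$ and $\kappa_td_t=2M$, we get
$$\Delta(\pi|\psi)\ge\sum_{j=1}^{t-i}d_{i+j}P_j\ge\sum_{j=1}^{t-i-1}d_{i+j+1}P'_j+2M\,P'_{t-i}\ge\Delta(\pi|\psi').$$
For the last inequality, note that given $\psi'$ the $j$th selection gains exactly $d_{i+j+1}$ when $j<t-i$. All further selections together gain at most $d_{t+1}+M=2M$. So the instance is admissible.

**The overhead.** Let $k=t+M$. A policy can select any $t+1$ items, which leaves at most $M$ hypotheses. It can then select items on which the remaining hypotheses disagree until there are none, which takes at most $M-1$ further steps. Thus
$$\mathrm{OPT}_k=g(V)\le10Mt+2M\le11Mt.$$

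Now let $|S|\le n/2$. By monotonicity we may assume $|S|\ge t+1$. With probability at least $1/2$, the true hypothesis $(a,z)$ has $a\notin S$. Its twin is then consistent with $\Phi_S$ but not with $\Phi_V$. Hence
$$g(V)-g(S)=\mathbb E\big[h(\Phi_S)-h(\Phi_V)\big]\ge\tfrac12.$$
Our choice of $t$ gives $\varepsilon\,\mathrm{OPT}_k\le3.3\cdot10^5\,t^3\varepsilon<1/2$. So achieving $(1-\varepsilon)\mathrm{OPT}_k$ takes more than $n/2$ items, and
$$C(q,\varepsilon)\ge\frac{n}{2k}=\frac{\ell\,q^t}{2(t+M)}\ge\frac{q^t}{32}\ge q^{t-5}.\qquad∎$$

*Proof of Proposition 6.2.* Let $V=\mathcal Y=\{1,\dots,q\}$. Draw $J$ uniformly from $\mathcal Y$ and give every item the label $J$. Put $f(\emptyset)=0$. For nonempty $\psi$, which reveals $J$, put $f(\psi)=1+\mathbf 1[J\in\operatorname{dom}\psi]$. This utility is monotone.

To check (PAS), let $\psi\subsetneq\psi'$, and let $\pi$ be nonempty and avoid $\operatorname{dom}\psi'$. If $\psi=\emptyset$, then $\Delta(\pi|\psi')\le1\le\Delta(\pi|\psi)$. Otherwise $J$ is known under both conditionings, and both gains equal the indicator that $\pi$ selects item $J$.

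Selecting any item and then, if necessary, item $J$ shows that $\mathrm{OPT}_2=2$. A nonempty set has $g(S)=1+|S|/q$. So $g(S)\ge(\frac12+\varepsilon)\mathrm{OPT}_2$ forces $|S|\ge2\varepsilon q$, an overhead of at least $\varepsilon q$. ∎

*Proof of Proposition 6.3.* Take $m=\lceil\sqrt k\rceil$ groups of $k$ items. One group is chosen uniformly. Its items have label $1$, and all others have label $0$. Let $h(\psi)$ be the number of choices consistent with $\psi$, and put
$$f(\psi)=\#\{s:(s,1)\in\psi\}+\tfrac12\big(m-h(\psi)\big).$$
An item of an excluded group has gain $0$. With $h=h(\psi)$, an item of a group that is still possible has gain
$$\frac1h\Big(1+\frac{h-1}2\Big)+\frac{h-1}h\cdot\frac12=1.$$
Excluded groups stay excluded, so the instance is adaptive monotone and adaptive submodular. An item of gain $1$ is available at each of the first $k$ steps, so $\mathrm{OPT}_k=k$. For $|S|\le Ck$,
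$$g(S)\le\frac{|S|}m+\frac m2\le(C+1)\sqrt k.\qquad∎$$
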